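# Near-Optimal Propagation of Random Features via Hub-Based Bidirectional Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The GBP method of Chen et al. approximates propagated node features to an additive error. Its largest experiment uses random features. These cancel so strongly that, on regular graphs, the additive guarantee becomes informative only at a cost above that of exact propagation. This paper asks what it costs to propagate random features so that the error at every target node is small compared with that node's own standard deviation. We give a bidirectional algorithm and a lower bound. As the depth grows, they determine the exponent for every number of targets, every density and every convolution coefficient $r$. Although $r$ does not appear in the running time of GBP, it decides the answer here. With all nodes as targets, the worst-case exponent of $n$ is $3/2$ for mean aggregation, $5/3$ for the symmetric normalization, and $2$ for the column-stochastic normalization.

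## 1 Introduction

Decoupled Graph Neural Networks propagate the features once and then train an ordinary network on the result [1, 2]. GBP [1] approximates the propagation matrices $(D^{r-1}AD^{-r})^{L}X$ by combining pushes from the features with random walks from the training and testing nodes. On its largest dataset, Friendster, the matrix $X$ is random. There the $L$-step propagation succeeds, while Personalized PageRank fails. Random-projection embeddings such as FastRP [3] compute products of the same kind.

In this setting, the information lies in small fluctuations. An average of $n$ random signs has size $n^{-1/2}$, and this scale can differ polynomially between nodes of one graph. An approximation is useful only if its error is below the scale of the node in question. Can this accuracy be reached without reading all the edges?

**Our contributions.** Consider $n$ nodes, $k$ targets and degree $d$. Put $\bar r=\min\{r,1/2\}$ and

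$$q_*=\min\Big\{d,\ \sqrt{k\,d^{r}},\ \big(k^{1-\bar r}d^{r}\big)^{1/(2-\bar r)}\Big\}.\tag{1}$$

We show that the cost per feature column is $nq_*$, up to a factor $\mathrm{poly}(L)\,n^{O(1/L)}$ (Theorems 1 and 2). At depth $L=\Theta(\log n)$, the bounds are therefore tight up to logarithmic factors. Two consequences hold to the same precision.

- Time sub-linear in the number of edges is possible exactly when $k<d^{\min\{2,\,3-2r\}}$. The earlier bounds that we know give this only for $k<d$, even on regular graphs.
- For all nodes of an arbitrary graph, the cost is $n^{1+\gamma(r)}$, where $\gamma(r)=1/(2-r)$ for $r\le 1/2$ and $\gamma(r)=(1+2r)/3$ for $r\ge 1/2$.

We also obtain sharp statements at fixed depth, with all nodes as targets and a small constant error. For $r=0$ and $L\ge10$, the cost is $\Theta(\min\{nd,n^{3/2}\})$. For the Friendster choice $r=1/2$ and any $L\ge3$, time $O(n(nd)^{1/3})$ suffices, and time $o(nd)$ is possible if and only if $d/\sqrt n\to\infty$.

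## 2 Theoretical analysis of existing methods

Let $G$ be an undirected graph on $n$ nodes, with a self-loop at each node and no parallel edges. Write $u\sim v$ for adjacency, $d_u$ for the degree, and $m=\sum_u d_u$. Let $A$ and $D$ be the adjacency and degree matrices, and put $M=D^{-1}A$ and $\tilde A=D^{-1/2}AD^{-1/2}$. A query returns a degree or an entry of an adjacency list in constant time.

The parameter $d\in[1,n]$ bounds the average degree if $r\le1/2$, and the maximum degree if $1/2<r\le1$. The target set $V_t$ has $k$ nodes.

A feature column $x$ has independent entries of mean $0$ and variance $1$. The random one-hot features of [1] have this form after centering and scaling. Centering them amounts to subtracting from each embedding the mean of its coordinates.

The propagated column is $D^r y$, where $y=M^LD^{-r}x$. Define

$$\sigma_\ell(s)^2=\sum_t M^\ell(s,t)^2\,d_t^{-2r},$$

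so that $\mathbb E\,y(s)^2=\sigma_L(s)^2$. An algorithm is **$\varepsilon$-accurate** if, on every admissible graph,

$$\mathbb E\,(\hat y(s)-y(s))^2\le\varepsilon^2\sigma_L(s)^2\qquad\text{for every }s\in V_t .$$

The expectation is over $x$ and the algorithm's coins. The final factor $D^r$ does not affect this condition. Cauchy–Schwarz gives $1\le\sigma_\ell(s)^2\sum_t d_t^{2r}$. Hence, using concavity when $r\le1/2$,

$$\sigma_\ell(s)^2\ge 1/(nd^{2r}).\tag{2}$$

We compare methods on $d$-regular graphs with random signs, ignoring $\varepsilon$, $L$ and logarithms. All values of $r$ give the same propagation there, so we take $r=0$.

**One-directional methods.** Exact propagation [2] costs $nd$. Plain Monte Carlo needs $n$ walks per target to reach the error $n^{-1/2}$.

**Threshold push.** GBP divides each column by its $\ell_1$ norm, and its bound for additive error $\varepsilon'$ is $\sqrt{kd}/\varepsilon'$. We need $\varepsilon'=\sigma_L(s)/n$. Since $\sigma_L(s)\le d^{-1/2}$, this bound is at least $m\sqrt k$ on every regular graph.

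A better balance gives the $\varepsilon^{-2/3}$ rate of [5, Theorem 1.8]. A threshold $\rho$ costs $nd/\rho$ for pushing and $kn\rho^2$ for walking. The optimum $nk^{1/3}d^{2/3}$ is still never below $n\min\{k,d\}$. The obstacle is that all input features have the same size, so a threshold pushes all of them or none.

**Sparsification.** Spectral error $\rho$ requires about $n/\rho^2$ edges [8]. Used as a black box, this needs $\rho=n^{-1/2}$.

*Table 1: Worst-case bounds per column on regular graphs. The last row omits a term $n^{1+O(1/L)}$.*

| Method | $k$ targets | $k,d=\Theta(n)$ |
|---|---|---|
| Exact propagation | $nd$ | $n^2$ |
| Monte Carlo | $nk$ | $n^2$ |
| GBP | $n^{3/2}\sqrt{kd}$ | $n^{5/2}$ |
| Rebalanced push and walks | $nk^{1/3}d^{2/3}$ | $n^2$ |
| This paper | $n\min\{d,\sqrt k\}$ | $n^{3/2}$ |

**Other related work.** The estimator that combines pushes and walks is due to Banerjee and Lofgren [4] and was adapted to features in [1]. Our first step combines neighbor sampling [9] with randomized pushing [6]. Sato et al. [14] prove additive guarantees for neighbor sampling.

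Bertram and Jensen [7] give tight bounds for Personalized PageRank entries in undirected graphs, and they also treat high-degree nodes separately. The guarantees in [6, 7] concern nonnegative quantities above a threshold and do not control the result of cancellation. Degree-preserving edge swaps are standard in lower bounds for such problems [11]. Ours are arranged as random 2-lifts [12].

## 3 Hub-Based Bidirectional Propagation Method

**Column sums.** Let $c_u=\sum_{v\sim u}1/d_v$ be the sum of column $u$ of $M$. These sums equal $1$ on regular graphs. In general we only know that $\sum_u c_u=n$. Our method uses them, in place of residue sizes, to decide where to push.

> **Algorithm 1.** *Input:* $G,V_t,L,r,x$, and integers $q\le q_1$ and $n_r$.
>
> 1. Scan the nodes of degree at most $q$ to compute $c'_u=\sum_{v\sim u,\ d_v\le q}1/d_v$. Let $H=\{u: d_u>q(1+c'_u)\}$ be the set of *hubs*.
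> 2. Every node sends $q_1$ tokens to independent uniform neighbors. Let $n_v$ be $q_1$ plus the number of tokens received by $v$.
> 3. Every $v$ draws $n_v$ uniform neighbors (*pulls*). Every $u$ draws $q_1$ uniform neighbors (*pushes*). All draws are independent.
> 4. For $v\sim u$, put $\rho_{vu}=\max\{n_v/d_v,\ q_1/d_u\}$. Let $Y_{vu}$ count the pulls of $u$ by $v$ if $n_v/d_v\ge q_1/d_u$, and the pushes from $u$ to $v$ otherwise.
> 5. Obtain $\hat M$ from $M$ by multiplying $M(v,u)$ by $Y_{vu}/\rho_{vu}$ whenever $u\in H$ and $v\sim u$. Set $z_1=\hat MD^{-r}x$.
> 6. For $\ell=1,\dots,L-1$, set $R^{(\ell)}=z_\ell\mathbf 1_H$ and $z_{\ell+1}=M(z_\ell-R^{(\ell)})$.
> 7. From each $s\in V_t$, run $n_r$ independent walks $s=v_0,v_1,\dots,v_{L-1}$. Return as $\hat y(s)$ the average over these walks of $z_L(s)+\sum_{\ell=1}^{L-1}R^{(\ell)}(v_{L-\ell})$.

### 3.1 The algorithm

**Sampling the first step.** Raw features have not been averaged yet, so they are too noisy to leave as residues. Lines 2–5 move all of them by one step, without bias. The tokens give extra samples to nodes with large column sums. Only the nonzero entries of $\hat M$ are constructed.

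**Pushing from the non-hubs.** Line 6 pushes exactly from every non-hub. It leaves a residue at every hub, whatever the value there.

**Combining with walks.** Line 6 gives $M^{L-\ell}z_\ell=M^{L-\ell-1}z_{\ell+1}+M^{L-\ell}R^{(\ell)}$. Summing over $\ell$,

$$\tilde y:=M^{L-1}z_1=z_L+\sum_{\ell=1}^{L-1}M^{L-\ell}R^{(\ell)}.$$

So $\hat y(s)$ has mean $\tilde y(s)$ given $x$ and lines 1–6. Therefore

$$\mathbb E(\hat y(s)-y(s))^2=\mathbb E(\hat y(s)-\tilde y(s))^2+\mathbb E(\tilde y(s)-y(s))^2.\tag{3}$$

No query depends on $x$, so all feature columns can share the same queries.

### 3.2 Analysis

The proofs are in Appendix A. We begin with the running time.

**Lemma 1.** *Algorithm 1 takes time $O(nq_1+Lnq+Lkn_r)$.*

The next lemma explains the definition of a hub. A walk that starts at a hub stays spread out at all later times.

**Lemma 2.** *For every $u\in H$, every $\ell\ge1$ and every node $t$,*

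$$\sum_w \frac{M^\ell(u,w)^2}{d_w}\le\frac2{q^2},\qquad M^\ell(u,t)\le\frac{\sqrt{2(1+c_t)}}{q}.$$

We apply the first bound to features on low-degree nodes and the second to the other features. Optimizing the dividing degree produces the exponents in (1).

**Lemma 3.** *If $q_*<d$ and $q\ge q_*$, then*

$$\mathbb E(\hat y(s)-\tilde y(s))^2\le\frac{5L^2nq_*^2}{k\,q\,n_r}\,\sigma_L(s)^2 .$$

The noise from the first step is averaged one step fewer than the signal. We must therefore show that the variance cannot collapse in the last steps. Put

$$\Gamma=n^{4/(L-2)}\quad(r<\tfrac12),\qquad\qquad \Gamma=(nd)^{1/L}(d/q_*)^{2r-1}\quad(r\ge\tfrac12).$$

**Lemma 4.** *If $L\ge3$ and $q\ge q_*$, then $\mathbb E(\tilde y(s)-y(s))^2\le(\Gamma/q_1)\,\sigma_L(s)^2$.*

**Theorem 1.** *For every $L\ge3$, $r\in[0,1]$ and $\varepsilon\in(0,1]$, there is an unbiased $\varepsilon$-accurate algorithm whose time per column is*

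$$O\big(L^2nq_*/\varepsilon+n\Gamma/\varepsilon^2\big).$$

*Here $\Gamma\le n^{O(1/L)}q_*$. For $k=d=n$, the time is $O(L^2n^{1+\gamma(r)}/\varepsilon^2)$ whenever $L\ge10$ or $r\ge1/2$.*

For $r=1/2$ and $k=n$, we have $q_*=\min\{d,(nd)^{1/3}\}$ and $\Gamma\le(nd)^{1/3}$. This gives the bound $O(n(nd)^{1/3})$ of the introduction.

## 4 Lower bounds

In this section, the features have any fixed distribution of mean $0$, variance $1$ and fourth moment at most $K$, where $K\ge3$. The algorithm sees $x$ for free and may also ask whether two nodes are adjacent. All hard graphs have maximum degree at most $d$.

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Let $b=\lceil C_0L^2n^{8/L}\rceil$, $b^8\le d\le n$, $1\le k\le n$ and $r\in[0,1]$. Every $\frac13$-accurate algorithm makes at least $nq_*/(4Kb^{18})$ expected queries on some instance.*

In the hard graph, nearly every walk ends in a large region of high degree, where the features almost cancel. A few walks cross hidden edges and are caught in small cliques. These few walks supply nearly all of the variance.

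The construction also explains the change at $r=1/2$. Letting $\tau$ groups of targets share cliques that are $\tau$ times larger increases the signal by a factor $\tau^{1-r}$. Giving the groups separate cliques increases it by $\tau^{1/2}$.

Theorem 2 is informative only for large $L$. The next result applies at every fixed depth $L\ge3$.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $L\ge3$, $r\in[0,1]$ and $k=n$, and let $d\le n$ be sufficiently large in terms of $L$. Every $c2^{-L}$-accurate algorithm makes $\Omega(n\min\{d,\sqrt n\}/K)$ expected queries on some instance.*

Theorems 1 and 3 together give the fixed-depth statements of the introduction.

## 5 Conclusion

Random features can be propagated to every node at its own scale in sub-linear time, once the graph is dense enough and $r<1$. The optimal exponent depends on the normalization and is given by (1). Our results are worst-case bounds, and we report no experiments. At fixed $L$, the general exponent is determined only up to $O(1/L)$. The optimal dependence on $\varepsilon$ also remains open.

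## A Proofs

We use two published results.

**Lemma 5** (Sağlam [10, Theorem 1.3]). *Let $W$ be a symmetric matrix with nonnegative entries, let $u,v$ be nonnegative unit vectors, and put $h_\ell=\langle v,W^\ell u\rangle$. Then $h_{\ell+2}\ge h_\ell^{1+2/\ell}$ for all $\ell\ge1$.*

**Lemma 6** (Tropp [13]). *For symmetric $p\times p$ matrices $W_e$ and independent uniform signs $\xi_e$,*

$$\Pr\Big[\big\|\textstyle\sum_e\xi_eW_e\big\|\ge t\Big]\le2p\exp\Big(-t^2\big/\big(2\big\|\sum_e W_e^2\big\|\big)\Big).$$

We write

$$\phi_\ell(u)=\sum_t M^\ell(u,t)^2/d_t=\|\tilde A^\ell e_u\|^2/d_u .$$

This is nonincreasing in $\ell$, because $\|\tilde A\|\le1$.

### A.1 Proof of Lemma 1

Line 1 costs $O(nq)$. The non-hubs have total degree at most $q\sum_u(1+c_u)=2nq$, so each exact push costs $O(nq)$. Since $\sum_v n_v=2nq_1$, there are $O(nq_1)$ tokens and draws, each handled in constant time. The walks cost $O(Lkn_r)$. ∎

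### A.2 Proof of Lemma 2

A hub satisfies $d_u>q$ and $c_u\le c'_u+d_u/q\le2d_u/q$. Hence $\phi_\ell(u)\le\phi_1(u)=c_u/d_u^2\le2/q^2$.

For $\ell=1$, the second bound follows from $M(u,t)\le1/q$. For $\ell\ge2$, Cauchy–Schwarz gives

$$M^\ell(u,t)=\sum_{w\sim t}M^{\ell-1}(u,w)/d_w\le\sqrt{c_t\,\phi_{\ell-1}(u)}\le\sqrt{2c_t}/q.\qquad∎$$

### A.3 Proof of Lemma 3

Condition on the tokens. Each $Y_{vu}$ has mean $\rho_{vu}$ and variance at most $\rho_{vu}$. For fixed $u$, any two of the $Y_{vu}$ are independent or are coordinates of one multinomial vector. Their covariance is therefore at most zero. Since the entries of $x$ are orthonormal, every fixed vector $f\ge0$ satisfies

$$\mathbb E\big\langle f,(\hat M-M)D^{-r}x\big\rangle^2\le\sum_{u\in H}\sum_{v\sim u}\frac{f_v^2\,d_u^{-2r}}{d_v^2}\ \mathbb E\frac1{\rho_{vu}}.\tag{4}$$

We have $z_\ell(u)=\langle f,z_1\rangle$ for a deterministic vector $f$ with $0\le f_v\le M^{\ell-1}(u,v)\le1$. Apply (4) with $\rho_{vt}\ge q/d_v$, and use $\mathbb E\hat M=M$. This gives

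$$\mathbb E\,z_\ell(u)^2\le\sigma_\ell(u)^2+\frac1q\sum_{t\in H}M^\ell(u,t)\,d_t^{-2r}.$$

Let $u\in H$ and $\tau>0$. Split $\sigma_\ell(u)^2$ according to whether $d_t<\tau$, and apply the two bounds of Lemma 2. Hubs have degree above $q$, so

$$\mathbb E\,z_\ell(u)^2\le\frac{2\tau^{1-2\bar r}}{q^2}\mathbf 1_{\tau>1}+\sum_tM^\ell(u,t)\,d_t^{-r}\Big(\frac{\sqrt{2(1+c_t)}}{q\,\tau^r}+\frac1{q^{1+r}}\Big).$$

Multiply by $M^{L-\ell}(s,u)$ and sum over $u\in H$. Then apply Cauchy–Schwarz in $t$, the identity $\sum_t(1+c_t)=2n$, and (2). We obtain

$$\sum_{u\in H}M^{L-\ell}(s,u)\,\mathbb E\,z_\ell(u)^2\le n\,\Psi_\tau(q)\,\sigma_L(s)^2,$$

where

$$\Psi_\tau(q)=\frac{2d^{2r}\tau^{1-2\bar r}}{q^2}\mathbf 1_{\tau>1}+\frac{2d^r}{q\tau^r}+\frac{d^r}{q^{1+r}}.$$

Each walk adds fewer than $L$ residues. Hence $\mathbb E(\hat y(s)-\tilde y(s))^2\le L^2n\Psi_\tau(q)\sigma_L(s)^2/n_r$. Also $\Psi_\tau(q)\le(q_*/q)\Psi_\tau(q_*)$. It remains to show that $\inf_\tau\Psi_\tau(q_*)\le5q_*/k$. Since $q_*<d$, one of three cases holds.

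1. Suppose $q_*^2=kd^r$. Then $\Psi_1(q_*)\le3d^r/q_*=3q_*/k$.
2. Suppose $r\le1/2$ and $q_*^{2-r}=k^{1-r}d^r$. Take $\tau=k/q_*$, so that $d^r=q_*\tau^{r-1}$. Each of the first two terms is at most $2/\tau$. From $q_*^r\le d^r$ we get $\tau\le q_*$, so the third term is at most $1/\tau$.
3. Suppose $r>1/2$ and $q_*^3=kd^{2r}$. Let $\tau\to\infty$. The first term is $2q_*/k$ and the second vanishes. The third is at most $q_*/k$, because $q_*^{1-r}\le d^r$. ∎

### A.4 Proof of Lemma 4

We bound the right side of (4) for $f=M^{L-1}(s,\cdot)$.

**Case $r\ge1/2$.** Since $\rho_{vu}\ge q_1/d_u$ and $d_u>q$, the right side is at most $q^{1-2r}\phi_{L-1}(s)/q_1$.

The number $a_\ell=d_s\phi_\ell(s)$ is the $2\ell$-th moment of the spectral measure of $\tilde A$ at $s$. This probability measure has an atom of mass at least $d_s/m$ at $1$. So $a_{L-1}\le a_L^{1-1/L}\le m^{1/L}a_L$. Finally, $\phi_L(s)\le d^{2r-1}\sigma_L(s)^2$ and $m\le nd$.

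**Case $r<1/2$.** The number $T$ of tokens received by $v$ is a sum of independent indicators with mean $q_1c_v$. Thus

$$\mathbb E\frac1{n_v}\le\mathbb E\frac1{1+T}=\int_0^1\mathbb E\,\theta^{T}\,d\theta\le\int_0^1e^{-q_1c_v(1-\theta)}\,d\theta\le\frac1{q_1c_v}.$$

We have $1/\rho_{vu}\le(d_v/n_v)^{1-2r}(d_u/q_1)^{2r}$. By Jensen's inequality, the right side of (4) is therefore at most

$$\frac1{q_1}\sum_v \frac{f_v^2}{d_v^{2r}c_v^{1-2r}}.$$

By Cauchy–Schwarz and Hölder's inequality,

$$f_v^2\le\Big(\sum_{w\sim v}M^{L-2}(s,w)^2d_w^{-1-2r}\Big)\sum_{w\sim v}d_w^{2r-1},\qquad\sum_{w\sim v}d_w^{2r-1}\le d_v^{2r}c_v^{1-2r}.$$

Each $w$ occurs for $d_w$ nodes $v$. So the error is at most $\sigma_{L-2}(s)^2/q_1$.

To compare the two variances, put $\Lambda=D^{1/2-r}$, so that $\|\Lambda\tilde A^\ell e_s\|=\sqrt{d_s}\,\sigma_\ell(s)$. Let

$$p=\Lambda\tilde A^{L-2}e_s,\qquad h_\ell=\langle\Lambda p,\tilde A^\ell e_s\rangle/\|\Lambda p\|.$$

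Then $h_{L-2}=\|p\|^2/\|\Lambda p\|$, and Cauchy–Schwarz gives $h_L/h_{L-2}\le\sigma_L(s)/\sigma_{L-2}(s)$. From (2), $d\le n$ and $\|\Lambda\|\le n^{1/2-r}$, we get $h_{L-2}\ge1/n$. Lemma 5 now yields $h_L/h_{L-2}\ge n^{-2/(L-2)}$. Hence $\sigma_{L-2}(s)^2\le\Gamma\sigma_L(s)^2$. ∎

### A.5 Proof of Theorem 1

If $q_*=d$, propagate exactly. Otherwise take

$$q=\lceil Lq_*/\varepsilon\rceil,\qquad n_r=\lceil10Lnq_*/(k\varepsilon)\rceil,\qquad q_1=\max\{q,\lceil2\Gamma/\varepsilon^2\rceil\}.$$

By Lemmas 3 and 4, each term of (3) is at most $\varepsilon^2\sigma_L(s)^2/2$. Lemma 1 gives the time.

Every term of (1) is at least $d^{r/2}$. So $q_*^{2r}\ge d^{r^2}\ge d^{2r-1}$, which means $(d/q_*)^{2r-1}\le q_*$. This proves $\Gamma\le n^{O(1/L)}q_*$.

For $k=d=n$, we have $q_*=n^{\gamma}$ with $\gamma=\gamma(r)$. If $r<1/2$ and $L\ge10$, then $\Gamma\le\sqrt n\le n^\gamma$. If $r\ge1/2$, then $1-\gamma\le1/3$, so $\log_n\Gamma\le2/3+(2r-1)/3=\gamma$. ∎

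### A.6 Proof of Theorem 2

Both lower bounds use the following observation.

**Lemma 7.** *Let a graph be determined by $S$ independent two-valued switches $\xi_e$ of variance $\varsigma$, independent of $x$. Suppose that the answer to each possible query depends on at most one switch. Let $Z_e$ be functions of $x$ with $\mathbb EZ_e^2=1$ and $\mathbb EZ_e^4\le K$. Partition the switches into sets $I$, and put $Y_I=\sum_{e\in I}\xi_eZ_e$. Any algorithm that makes at most $S/(4K)$ expected queries has*

$$\sum_I\mathbb E(\hat Y_I-Y_I)^2\ge \varsigma S/2.$$

*Proof.* Reveal each switch that a query touches. Given $x$, the coins and the answers, the other switches keep their product distribution. So the total error is at least $\varsigma\big(S-\mathbb E\sum_{e\text{ revealed}}Z_e^2\big)$. By Cauchy–Schwarz, the subtracted term is at most $\sqrt{(S/4K)\cdot KS}=S/2$. ∎

In our applications, $Z_e$ is a normalized signed sum of features. Its fourth moment is at most $K$ because $K\ge3$.

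**Parameters.** Let $\delta$, $\hat k$ and $\nu$ be the largest powers of $b$ that do not exceed $d/b^8$, $\max\{1,k/b^8\}$ and $n/b^7$, respectively. Then $\delta,\hat k\le\nu$. Let $q$ be the largest power of $b$ that does not exceed the value of (1) at $(\hat k,\delta)$. Each term of (1) has total degree at most $1$ in $(k,d)$. Hence $q\ge q_*/b^{10}$ and

$$\nu q\ge nq_*/b^{18}.\tag{5}$$

Choose further powers of $b$ as follows.

- If $q\ge\hat k$, put $a=J=1$, $g=\hat k$ and $\mu=q/\hat k$.
- If $q<\hat k$, put $\mu=1$, $g=q$ and $\tau=\min\{q,\hat k/q\}$. Take $(a,J)=(\tau,1)$ if $r\le1/2$, and $(a,J)=(1,\tau)$ otherwise.

In both cases $q=g\mu$, and

$$Jag\le k,\quad Jaq\le\nu,\quad a\le q,\quad Ja\le\delta,\quad \mu q\le\delta,\quad \mu q\le J^{1/2}a^{1-r}\delta^r.\tag{6}$$

In the first case, the last two inequalities follow from $q^2\le\hat k\delta^r$. In the second case, the last one reads $q\le\tau^{1-\bar r}\delta^r$. This follows from $q\le\delta$ if $\tau=q$, and from the third term of (1) if $\tau=\hat k/q$.

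Put $B=\nu/(Jaq)$, $N=\mu B$, $\Delta=\delta b^6$, $\lambda=1/(2\mu)$ and $\eta=L^2/b$. The definition of $b$ and the assumption $b^8\le n$ give $L\ge64$ and $\log_bN\le L/8$. All implied constants below are absolute.

**The graph.** Strings are over $\mathbb Z_b$. There are $J$ disjoint *parts*, each built as follows.

1. A part has $a$ groups of $g$ targets. Each target is the root of a complete $b$-ary tree with $N$ leaves. A leaf has an address $\alpha\beta$, where the string $\alpha$ takes $B$ values and the string $\beta$ takes $\mu$ values.
2. The leaves with a given $\alpha$ form a *block*. Within a block, the $q$ leaves belonging to one group form a *row*.
3. Each row also receives $q$ numbered *ports* and $q(b+2)$ *gates* $(\zeta,i)$. Here the string $\zeta$ takes $q$ values and $1\le i\le b+2$. Gates with $i\le b$ are joined to all leaves and ports of the row. Each leaf $v$ is assigned its own gate $v^*$ with $i=b+1$, and each port $u$ its own gate $u^*$ with $i=b+2$.
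4. Each leaf $v$ and port $u$ of the same row share an independent switch $\xi_{vu}\in\{0,1\}$ of mean $\lambda$. If it is $1$, add the edges $vu$ and $v^*u^*$. Otherwise add $vu^*$ and $v^*u$.
5. Each block has $q$ *traps*, which are cliques of $ab$ nodes. Every node of trap $i$ is joined to port $i$ of each of the block's $a$ rows. A part thus has $Bq=Ng$ traps.

The parts share $\nu/\delta$ *sinks*, which are cliques of $\Delta$ nodes. They are indexed by the strings of length $\log_b(\nu/\delta)$. A gate $(\zeta,i)$ in block $\alpha$ is joined to every node of the sink whose index is a prefix of $\alpha\zeta$. This is well defined because $\nu/\delta\le Bq$ by (6).

The degrees do not depend on the switches:

| Nodes | Degree |
|---|---|
| Inner tree nodes | $b+1$ or $b+2$ |
| Leaves and ports | in $[qb,3qb]$ |
| Trap nodes | $ab+a$ |
| Gates | in $[\Delta,2\Delta]$ |
| Sink nodes | $\Delta+\delta(b+2)$ |

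All are at most $d$. There are $\nu b^6+O(\nu b)\le n$ nodes. We pad with isolated nodes and, if necessary, with extra targets.

Each of the $S=\nu q$ switches occupies a fixed position in its four adjacency lists. Hence each query depends on at most one switch.

**The main term.** Fix a target $s$. A *main path* descends directly from $s$ to a leaf, crosses to a port, enters that port's trap, and stays there. For each switch of value $1$ at a leaf of $s$, the main paths of length $L$ through it have the same total probability

$$\omega=\Theta\Big(\frac1N\cdot\frac1{qb}\cdot\frac aq\Big).\tag{7}$$

For any smaller length, this probability is $O(\omega)$.

Let $n_C$ count the switches of value $1$ between the leaves of $s$ and the ports of a trap $C$. In the part containing $s$, it is binomial with parameters $(\mu,\lambda)$, so $\mathbb En_C^2\le3/4$. In other parts it is zero. Put $p(t)=\omega n_C/(ab)$ for $t\in C$, and $p(t)=0$ outside the traps. Define

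$$\Sigma^2=\frac{Ng\,\omega^2}{ab\,(ab+a)^{2r}}.$$

By (7), $N=\nu/(Jag)$ and the last inequality of (6),

$$\Sigma^2=\Theta\Big(\frac{Ja^{2-2r}}{\nu\mu^2q^2b^{3+2r}}\Big)=\Omega\Big(\frac1{\nu b^5\delta^{2r}}\Big).\tag{8}$$

In particular, $\Sigma^2=\Omega(n^{-3})$.

**Lemma 8.** $\ \mathbb E_\xi\sum_t\big(M^L(s,t)-p(t)\big)^2d_t^{-2r}=O(\eta)\,\Sigma^2$.

*Proof.* Let $\bar M(u,v)=1/d_u$ if $uv$ is an edge for some setting of the switches, and $0$ otherwise. Then $M\le\bar M$. The row sums of $\bar M$ are at most $1+1/b$, so those of $\bar M^\ell$ are at most $2$ for $\ell\le L$. The *weight* of a path is the product of its $\bar M$-entries. We write $\|\cdot\|_2$ for the $L^2$ norm over $\xi$.

Call a step *regular* if it is of one of these kinds: parent to child, leaf or port to gate, port to trap, gate to sink, within a trap, or within a sink. Call all other steps *rare*. From any node, the regular steps have total weight at most $1$, and the rare steps at most $3/b$.

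Adding a fixed string, digit by digit, to $\alpha$, $\beta$ or $\zeta$ induces a symmetry of $\bar M$ that fixes every target. These symmetries are transitive on the leaves of each tree, on the blocks of each part, and on the sinks. Nodes of one trap, or of one sink, have identical neighborhoods.

*Sinks.* By symmetry, each sink node $t$ has $M^\ell(s,t)\le2/(\nu b^6)$ for $\ell\le L$. So the sinks contribute at most $4/(\nu b^6\Delta^{2r})$. By (8), this is $O(\Sigma^2/b)$.

*Traps.* For a leaf or gate $v$, let $\pi(v)$ be the total weight of the paths from $s$ to $v$ of length at most $L$, excluding the direct descent to a leaf. For each part $j$, put

$$\eta_j=\sum_{\text{leaves }v\text{ of }j}\pi(v)+\frac1b\sum_{\text{gates }v\text{ of }j}\pi(v).$$

Every path counted for a leaf has a rare step. Paths of a given length with a rare step have total weight $O(L/b)$. Hence $\sum_j\eta_j=O(\eta)$.

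Consider a path that ends in a trap $C$ of part $j$. Split it at its last entry into the set formed by $C$ and its ports. This entry goes from a leaf or a gate to a port. For each remaining length, the continuations have weight $O(a/q)$. If we exclude those that enter $C$ at once and stay, the weight is $O(\eta a/q)$. The paths that are not main fall into three classes.

- The entry follows a direct descent. These paths contribute $O(\eta)\,\omega n_C$.
- The entry follows another path to a leaf. By (7), these contribute $O(N\omega)\sum_v\xi_v\pi(v)$. Here $v$ ranges over the leaves of the block, and $\xi_v$ is the switch between $v$ and the port of $C$ in its row. Symmetry gives $\pi(v)\le\eta_j/N$ and $\sum_v\pi(v)\le\eta_j/B$. Thus
$$\mathbb E\Big(\sum_v\xi_v\pi(v)\Big)^2\le\frac{\lambda\eta_j^2}{NB}+\frac{\lambda^2\eta_j^2}{B^2}\le\frac{\eta_j^2}{N^2}.$$
- The entry comes from a gate. The gates of the block have total $\pi$-weight at most $b\eta_j/B$, and each meets at most one port of $C$. These paths contribute $O\big(\frac{b\eta_j}{B\Delta}\cdot\frac aq\big)$. This is $O(\eta_j\omega)$, because $\mu q\le\delta$.

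Let $\chi_j$ indicate the part containing $s$, and put $\theta_j=\eta_j+\chi_j$. For all $\ell\le L$, we have shown that

$$\|M^L(s,C)-\omega n_C\|_2=O(\eta_j+\eta\chi_j)\,\omega,\qquad\|M^\ell(s,C)\|_2=O(\theta_j\omega).\tag{9}$$

The mass on a trap is uniform, so the traps contribute $O(\eta^2)\Sigma^2$. Note also that $\sum_j\theta_j^2=O(1)$.

*Other nodes.* Let $t$ be a tree node, port or gate of part $j$. Classify the paths to $t$ by their last visit $w$ to a trap or a sink. The final segment has $d_t/d_w$ times the probability of its reversal. The reversal starts at $t$ and stops at its first visit to a trap or a sink. It suffices to bound three classes separately.

(a) *The last visit is to a sink.* These paths have probability at most $2d_t/(\nu b^6\Delta)$. There are $O(\nu b)$ nodes $t$, each of degree at most $2\Delta$. So they contribute $O(1/(\nu b^6\Delta^{2r}))=O(\Sigma^2/b)$.

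(b) *The last visit is to a trap.* This trap lies in part $j$. Let $\psi(t)$ be the total weight of the reversed segments, of length at most $L$, that end in a trap. Their last step leaves a port, so $\psi(t)\le2La/q$. If $t$ is a gate, the first step must also avoid the sink, so $\psi(t)=O(La/\Delta)$.

By (9) and Minkowski's inequality, the probability of these paths has $L^2$ norm $O(\theta_j\omega)\,d_t\psi(t)/(ab)^2$. After multiplication by $d_t^{-r}$, this is $O(L\theta_j\omega)(ab)^{-1-r}$ for tree nodes and ports. For gates, the bound is $b$ times smaller. A part has $O(aNg)$ tree nodes and ports, and $O(abNg)$ gates. The total contribution is $O(L^2/b)\Sigma^2$.

(c) *There is no such visit.* Give each tree node its depth as its level. Give ports the level $\log_bN$ and gates the level $\log_bN+1$. On these paths, a regular step raises the level by one, and a rare step lowers it by at most one. So at least $(L-\log_bN-1)/2\ge L/4$ steps are rare. The total weight is at most $2^L(3/b)^{L/4}\le n^{-2}$. The contribution is at most $n^{-4}=O(\Sigma^2/b)$. ∎

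**Completing the proof.** For a switch $e$, let $Z_e$ be $(ab)^{-1/2}$ times the sum of the features in the trap of its port. Then

$$y_0(s):=\sum_tp(t)\,d_t^{-r}x_t=\frac{\Sigma}{\sqrt{Ng}}\sum_{e\text{ at a leaf of }s}\xi_eZ_e .$$

From now on, take $L^2$ norms over all randomness. We have $\|y_0(s)\|_2\le\sqrt{3/4}\,\Sigma$. For large $C_0$, Lemma 8 gives $\|y(s)-y_0(s)\|_2\le\Sigma/100$. A $\frac13$-accurate algorithm therefore has $\|\hat y(s)-y_0(s)\|_2<0.31\,\Sigma$ at every tree root $s$.

Each root owns $Nq$ switches, each of variance at least $1/(4\mu)$. If the algorithm makes at most $S/(4K)$ expected queries, Lemma 7 gives a root $s$ with

$$\|\hat y(s)-y_0(s)\|_2^2\ge\frac{\Sigma^2}{Ng}\cdot\frac1{4\mu}\cdot\frac{Nq}2=\frac{\Sigma^2}8>(0.35\,\Sigma)^2.$$

This is a contradiction, and (5) completes the proof. ∎

### A.7 Proof of Theorem 3

**The graph.** Choose a prime $q=\Theta(\min\{d,\sqrt n\})$ with $2q\le\min\{d,\sqrt n\}$. Take $\lfloor n/(4q^2)\rfloor$ independent copies of the following component, and pad with isolated nodes.

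A component has two nodes $(v,+)$ and $(v,-)$ for each point and each non-vertical line $v$ of $\mathbb F_q^2$. For each incidence $e$, a uniform sign $\xi_e$ decides whether the two pairs are joined with equal or with opposite signs. Point nodes with the same sign and the same first coordinate form a clique.

Counting loops, line nodes have degree $q+1$ and point nodes have degree $2q$. A component has $q^3$ switches. With fixed positions in the adjacency lists, each query depends on at most one of them.

**The variance.** A line node $s$ has at most two common neighbors with any other node. Hence $\sum_tM^2(s,t)^2=O(q^{-2})$. The degrees differ by at most a factor of two, and $\phi_\ell(s)$ is nonincreasing. Therefore

$$\sigma_L(s)^2=O(q^{-2-2r}).\tag{10}$$

**The main term.** For a vector $f$, put $f^-(v)=(f(v,+)-f(v,-))/\sqrt2$. The entries of $x^-$ are orthonormal. On one component, we have $(Mf)^-=(\frac12\Pi+\Xi)f^-$. Here $\Pi$ is the orthogonal projection of rank $q$ that averages over points with the same first coordinate and vanishes on lines. The matrix $\Xi$ contains the signed incidences and the loops at lines, with each row divided by its degree.

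The signed incidence graph has $2q^2$ nodes and degree $q$. So Lemma 6 gives $\mathbb E\|\Xi\|^{i}=O_i((\log q/q)^{i/2})$ for each fixed $i$.

Expand $y^-=(\frac12\Pi+\Xi)^LD^{-r}x^-$ into words, and restrict to the lines. Words that begin with $\Pi$ vanish there. The word $\Xi\Pi^{L-1}$ gives

$$y_0(v)=\frac{2^{1-L}(2q)^{-r}}{(q+1)\sqrt q}\sum_{e\ni v}\xi_eZ_e,$$

where $Z_e$ is $q^{-1/2}$ times the sum of $x^-$ over the vertical line through the point of $e$.

The word $\Xi^L$ has squared Frobenius norm at most $2q^2\|\Xi\|^{2L}$. Every remaining word contains $\Pi$ and $i\ge2$ factors $\Xi$, so its squared Frobenius norm is at most $q\|\Xi\|^{2i}$. Since $L\ge3$, all these bounds have expectation $o(1)$ as $q\to\infty$. Hence, in each component,

$$\sum_{\text{lines }v}\mathbb E\big(y^-(v)-y_0(v)\big)^2=o(q^{-2r}).$$

**Completing the proof.** By this estimate and (10), an $\varepsilon$-accurate algorithm estimates the values $y_0(v)$ with total squared error $O(\varepsilon^2q^{-2r})+o(q^{-2r})$ per component.

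Let $S=\Theta(nq)$ be the total number of switches. If the algorithm makes at most $S/(4K)$ expected queries, Lemma 7 shows that this error is $\Omega(4^{-L}q^{-2r})$ on average over the components. The two bounds are incompatible when $\varepsilon=c2^{-L}$, $c$ is small and $q$ is large. ∎
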